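# What UC-PUAL learns: ADMM moves the decision threshold of a consistent positive-unlabelled classifier

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positive-unlabelled learning; Universal consistency; Non-convex ADMM; Trifurcate data

## Abstract

Consistency theorems for positive-unlabelled (PU) classifiers usually concern the global minimiser of an objective. When the objective is non-convex, the training algorithm may learn something else. We study this question for UC-PUAL, which is trained by the alternating direction method of multipliers (ADMM). When unlabelled data are plentiful, we prove that oscillating multipliers make ADMM follow the gradient flow of a different, explicit loss. For the Sobolev kernel on an interval, we identify the long-run classifier: it thresholds the class posterior at $2/(4-\delta)$ instead of $1/2$, where $\delta$ is a normalised inverse ADMM penalty. The excess risk can be arbitrarily close to $\delta/(4-\delta)$. For smooth translation-invariant kernels in any dimension, including the Gaussian kernel, we prove that ADMM cannot converge on a broad class of distributions, and that all but a vanishing fraction of its iterates stay away from the Bayes risk. Changing one update restores universal consistency.

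## 1. Introduction

In PU learning, a binary classifier is trained on a sample of positive instances and a sample of unlabelled instances [2]. A standard approach minimises an unbiased estimate of a surrogate risk [3]. This estimate subtracts one empirical loss from another, so it can be non-convex even when the surrogate is convex.

Wang, Zhu and Xue [1] followed this approach for trifurcate data, in which the negative class lies between two groups of positives. They gave a universal consistency theorem for the global minimiser of their objective, UC-PUAL, and a three-block ADMM for training it. A user receives the output of that algorithm. Does this output approach the Bayes classifier?

We show that in general it does not, and we determine what is learnt instead. The cause is neither overfitting nor a bad local minimum of the objective. Near the concave kink of the loss, one multiplier changes sign at every iteration and averages to zero. This alters the loss on a band whose width does not shrink with the sample size. The ADMM penalty, normally regarded as a numerical parameter, therefore changes the quantity being estimated.

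The paper makes four contributions.

Firstly, for any bounded continuous kernel, we derive the objective that the iterates descend when unlabelled data are plentiful (Theorem 1).

Secondly, on an interval, we find the limit of all late iterates, for every regularisation schedule with $\lambda\to0$ and $n_p\lambda\to\infty$, where $n_p$ is the number of labelled positives (Theorem 2). We know of no earlier result that identifies the statistical limit of an oscillating ADMM.

Thirdly, we use translation invariance to prove a persistent excess risk and non-convergence for the Gaussian kernel in every dimension (Theorem 3).

Finally, we give a universally consistent version of the algorithm with the same cost per iteration (Theorem 4).

## 2. Related work

### 2.1. Consistency of PU classifiers

Unbiased PU risks were developed in [3,4], and a non-negative correction in [5]. The guarantees in [5,6], like Steinwart's theorem for support vector machines [8], concern empirical minimisers. Schölpple, Liu and Steinwart [9] analyse the iterates of gradient, mirror and proximal methods for convex losses. Wang, Díaz and Jiang [10] show that a non-smooth empirical risk can have local minima that its population version lacks. Our mechanism differs from theirs because the algorithm changes the population objective itself.

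### 2.2. Non-convex ADMM

The convergence theorems in [11,12] need conditions on the constraint matrices and a penalty above a problem-dependent threshold. Barber and Sidky [13] use restricted strong convexity and require the non-convex terms to be differentiable. The closely related Douglas–Rachford iteration is known to cycle on some non-convex problems [14]. These results do not say what a cycling algorithm estimates.

We borrow several techniques. Passing to a differential inclusion and using a chain rule is standard for subgradient methods [15]. Invasion by the deeper of two wells, and its proof by barriers, come from reaction–diffusion theory [16,17]. Testing an equation against a derivative of its solution is the idea behind Pohozaev identities [18].

### 2.3. Detail of UC-PUAL

Let $P_X$ be the feature distribution, $\eta(x)=P(Y=1\mid X=x)$, and $\pi=P(Y=1)$ the known class prior. We observe $n_p$ i.i.d. positive instances and $n_u$ i.i.d. unlabelled instances, with empirical measures $\hat P$ and $\hat U$. Let $H$ be the reproducing kernel Hilbert space of a continuous kernel with $K(x,x)\le\kappa^2$. Building on [7], UC-PUAL minimises

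$$
\lambda\|f\|^2+\pi\hat P\big[(1-f)_+-|1+f|\big]+\hat U|1+f|. \tag{1}
$$

This is Eq. (7) of [1] divided by its loss weight $c$, so our $\lambda$ is their $1/c'$. We omit the nearest-neighbour term, which [1] also discards in its asymptotic analysis. An intercept is absorbed into the kernel, except that Theorem 2 also allows it to be unpenalised.

The conditional risk is

$$
V_\eta(z)=\eta(1-z)_++(1-\eta)|1+z|.
$$

It is convex and is minimised at $f^*=\operatorname{sgn}(2\eta-1)$. A score of the wrong sign costs at least $|2\eta-1|$ more. Writing $\mathcal R(f)$ for the error rate of $\operatorname{sgn}f$ and $\mathcal R^*$ for the Bayes risk, we obtain

$$
\mathcal R(f)-\mathcal R^*\le\int\big[V_\eta(f)-V_\eta(f^*)\big]\,dP_X. \tag{2}
$$

## 3. Methodology

### 3.1. The ADMM recursion

We analyse Algorithm 1 of [1] in the feature space of $K$, with exact block minimisations and a common penalty $\mu_1=\mu_2=\mu$. It introduces the constraints $h=1-f$ on the positive sample and $a=1+f$ on both samples, with multipliers $u_h$ and $u_a$. Put

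$$
\delta=\frac{\pi c}{\mu n_p},\qquad \gamma=\frac{c}{\mu n_u}=\frac{\delta n_p}{\pi n_u},\qquad M(g,g')=\frac1\gamma\hat U[gg']+\frac{2\pi}{\delta}\hat P[gg'].
$$

Write the residual $1+f_k+u_a^{(k)}/\mu-a^{(k+1)}$ as $\gamma v_k$ at unlabelled points and as $-\delta s_k$ at positive points. Write $1-f_k+u_h^{(k)}/\mu-h^{(k+1)}$ as $\delta\alpha_k$. After the multiplier update, the three scaled multipliers equal

$$
\gamma v_k+f_{k+1}-f_k,\qquad -\delta s_k+f_{k+1}-f_k,\qquad \delta\alpha_k-f_{k+1}+f_k.
$$

Substituting these into the scalar minimisations gives the following equivalent form.

**Algorithm 1.** Start from $f_0\in H$ and any values $v_0\in[-1,1]$, $\alpha_0\in[0,1]$, $s_0\in\{\pm1\}$ at the sample points. For $k=0,1,\dots$, set $\Phi_k=\pi(\alpha_k+s_k)\hat P-v_k\hat U$ and solve

$$
M(f_{k+1}-f_k,g)+2\lambda\langle f_{k+1},g\rangle=\int g\,d\Phi_k\qquad\text{for all }g\in H. \tag{3}
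$$

Then, with $\bar f_{k+1}=2f_{k+1}-f_k$, update

$$
\begin{aligned}
v_{k+1}&=\operatorname{clip}_{[-1,1]}\big(v_k+(1+\bar f_{k+1})/\gamma\big),\\
\alpha_{k+1}&=\operatorname{clip}_{[0,1]}\big(\alpha_k+(1-\bar f_{k+1})/\delta\big),\\
s_{k+1}&=\operatorname{sgn}\big(1+\bar f_{k+1}-\delta s_k\big).
\end{aligned} \tag{4}
$$

Ties in the last update may be broken either way.

In Theorems 1–3, $\delta\in(0,1)$ is fixed. A small $\gamma$ then means that $n_u/n_p$ is large.

### 3.2. The effective objective

If $|1+\bar f_{k+1}|<\delta$, then $s_{k+1}=-s_k$. This leads to the effective conditional risk

$$
W_\eta(z)=V_\eta(z)+\eta\min\{|1+z|,\delta\}, \tag{5}
$$

whose slopes are as follows.

| $z$ | $(-\infty,-1-\delta)$ | $(-1-\delta,-1)$ | $(-1,-1+\delta)$ | $(-1+\delta,1)$ | $(1,\infty)$ |
|---|---|---|---|---|---|
| $W_\eta'(z)$ | $-1$ | $-1-\eta$ | $1-\eta$ | $1-2\eta$ | $1-\eta$ |

Let $\partial W_\eta(z)$ be the closed interval between the one-sided slopes at $z$. Define $\mathcal E(f)=\lambda\|f\|^2+\int W_\eta(f)\,dP_X$. Call a run *admissible* if $\|f_0\|\le2\kappa/\lambda$.

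**Theorem 1.** *Let $H$ be defined on $\mathcal X=\operatorname{supp}P_X\subset\mathbb R^d$. Fix $\lambda\in(0,1]$, and let $n_p\to\infty$ and $\gamma\to0$. Almost surely, the following holds for all admissible runs, all indices $k_n$ and all $\tau>0$.*

*A subsequence of the paths $t\mapsto f_{k_n+\lfloor t/\gamma\rfloor}$ converges locally uniformly on $[0,\tau]\times\mathcal X$ to a path $F$ with $\|F(t)\|\le4\kappa/\lambda$. There is a function $\xi(t,x)\in\partial W_{\eta(x)}(F(t,x))$ such that, for almost every $t$,*

$$
\int(\partial_tF+\xi)g\,dP_X+2\lambda\langle F,g\rangle=0\qquad\text{for all }g\in H. \tag{6}
$$

*Moreover,*

$$
\int_0^\tau\|\partial_tF\|_{L^2(P_X)}^2\,dt=\mathcal E(F(0))-\mathcal E(F(\tau)). \tag{7}
$$

### 3.3. The long-run classifier

#### 3.3.1. The exact threshold

For $1/2<\eta<1$, the function $W_\eta$ has two wells, with values $W_\eta(-1)=2\eta$ and $W_\eta(1)=2(1-\eta)+\eta\delta$. These values coincide at

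$$
\eta_\delta=\frac{2}{4-\delta}>\frac12.
$$

**Theorem 2.** *Let $\mathcal X=[0,1]$ and $\|f\|^2=\int_0^1(f'^2+f^2)$, with or without an unpenalised intercept. Suppose that $P_X$ has a continuous positive density $p$, and that $\eta$ is continuous and less than $1$. Suppose also that every connected component of $\{\eta<\eta_\delta\}$ meets $\{\eta<1/2\}$. Start from $f_0=0$.*

*For every compact $E\subset\{\eta\ne\eta_\delta\}$ and every $r\in(0,1)$, there are $\gamma_0,C>0$ with the following property. If $\gamma\le\gamma_0$, $\lambda\to0$ and $n_p\lambda\to\infty$, then with probability tending to one,*

$$
\sup_{k\ge C/(\gamma\sqrt\lambda)}\ \sup_{x\in E}\big|f_k(x)-\operatorname{sgn}(\eta(x)-\eta_\delta)\big|\le r. \tag{8}
$$

*If in addition $P_X(\eta=\eta_\delta)=0$, $\gamma\to0$ and $\gamma\sqrt\lambda\,T_n\to\infty$, then in probability*

$$
\mathcal R(f_{T_n})-\mathcal R^*\ \longrightarrow\ \int_{\{1/2<\eta<\eta_\delta\}}(2\eta-1)\,dP_X. \tag{9}
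$$

The condition on components holds whenever $\eta$ is monotone or U-shaped with minimum below $1/2$. The U-shaped case is the trifurcate pattern. Statement (8) applies even when $n_u/n_p$ is a large constant.

The proof shows how the error develops. The scores first move in the Bayes direction. The negative region then expands until its boundary reaches $\eta=\eta_\delta$.

#### 3.3.2. Translation-invariant kernels

Now let $P_X$ have density $p$ on $\mathbb R^d$, and put $q_+=\eta p$ and $q_-=(1-\eta)p$. We assume that $\log q_+$ and $\log q_-$ are Lipschitz, that $P_X(\eta=1/2)=0$, and that

$$
\int_{\{\eta>1/2\}}\nabla q_+\,dx\ne0. \tag{10}
$$

**Theorem 3.** *Under these assumptions, let $K(x,x')=K_0(x-x')$ with $K_0\in C^2$, and let $H$ be dense in $L^1(P_X)$. There are $\varepsilon,\lambda_0>0$ such that, for every fixed $\lambda\le\lambda_0$, the following hold almost surely as $n_p\to\infty$ and $\gamma\to0$.*

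*(a) If $\gamma T_n\to\infty$, then uniformly over admissible runs,*

$$
\frac1{T_n}\#\{k<T_n:\mathcal R(f_k)-\mathcal R^*\le\varepsilon\}\to0.
$$

*(b) For all sufficiently large samples, there is no initialisation from which $(f_k,v_k,\alpha_k,s_k)$ converges.*

The Gaussian kernel satisfies the kernel assumptions [20, Theorem 4.63]. The gap $\varepsilon$ does not depend on $\lambda$. A diagonal argument therefore gives arbitrarily slow schedules $\lambda_n\to0$ along which (a) holds in probability.

Theorems 2 and 3 concern the algorithm. They do not contradict consistency of the global minimiser of (1).

### 3.4. Restoring universal consistency

The bias comes from the last update in (4), which can simply be removed.

**Algorithm 2.** Run Algorithm 1 from $f_0=0$ with $s_k\equiv1$. Return $\tilde f=T^{-1}\sum_{k=1}^Tf_k$.

**Theorem 4.** *Let $H$ be dense in $L^1(P_X)$ for every $P_X$. Suppose that $\gamma,\delta\in(0,1]$ and*

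$$
\lambda\to0,\qquad \lambda\min(n_p,n_u)\to\infty,\qquad T\min(\gamma,\delta)\to\infty.
$$

*Then Algorithm 2 satisfies $\mathcal R(\tilde f)\to\mathcal R^*$ in probability for every distribution.*

Fixing the sign makes the objective convex, in the spirit of the double hinge loss [4]. The optimisation part of the proof is the argument of Chambolle and Pock [19]. All proofs are in the Appendix.

## 4. Examples

### 4.1. Trifurcate data

Let $P_X$ be uniform on $[0,1]$ and let $\eta(x)=0.9|2x-1|$. Table 1 evaluates the limit in Theorem 2.

**Table 1.** Limiting behaviour of Algorithm 1, calculated from (8) and (9).

| $\delta$ | Threshold $\eta_\delta$ | Disagreement with Bayes rule | Excess risk | $\delta/(4-\delta)$ |
|---|---|---|---|---|
| 0.1 | 0.513 | 1.4% | 0.0002 | 0.026 |
| 0.5 | 0.571 | 7.9% | 0.0057 | 0.143 |
| 0.8 | 0.625 | 13.9% | 0.0174 | 0.250 |

The last column equals $2\eta_\delta-1$ and is the supremum of (9) over the distributions in Theorem 2. To approach it, take $\eta$ just below $\eta_\delta$, apart from one narrow dip below $1/2$. The Bayes rule then labels nearly every instance positive, while the long-run classifier labels every instance negative.

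### 4.2. The Gaussian kernel

Take two equally likely spherical Student distributions of the same shape with different centres. Their log-densities are Lipschitz and the Bayes boundary is a hyperplane. The vector in (10) has length equal to the integral of $q_+$ over that hyperplane, so Theorem 3 applies.

For trifurcate data on the line with negative Bayes region $(x_1,x_2)$, condition (10) reads $q_+(x_1)\ne q_+(x_2)$.

## 5. Conclusion and future work

With plentiful unlabelled data and a fixed normalised penalty, the ADMM of UC-PUAL descends the loss (5), whose decision threshold is $2/(4-\delta)$. Running it for a long time can turn correct early predictions into persistent errors. Fixing one sign removes the bias and gives a guarantee for the computed classifier.

We have identified the exact limit only in one dimension. For the Gaussian kernel, our result covers most iterates, with fixed or slowly vanishing regularisation. The exact limit in higher dimensions, and the behaviour when $n_u/n_p$ is small or moderate, remain open.

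## Appendix. Proofs

Constants denoted by $C$ may change from line to line.

### A.1. Two lemmas

**Lemma 1.** *Suppose that $f_k$ satisfies (3), where $M$ is any bounded positive semidefinite form of finite rank and $|\Phi_k|\le\nu$ for one finite measure $\nu$. Then*

$$
\|f_k\|\le\|f_0\|+\frac{\kappa\,\nu(\mathcal X)}{2\lambda}.
$$

*Proof.* Choose an orthonormal basis $(e_i)$ of $H$ that diagonalises $M$. By (3), $\langle f_{k+1},e_i\rangle$ is a convex combination of $\langle f_k,e_i\rangle$ and $(2\lambda)^{-1}\int e_i\,d\Phi_k$. Hence

$$
|\langle f_k,e_i\rangle|\le|\langle f_0,e_i\rangle|+\frac1{2\lambda}\int|e_i|\,d\nu.
$$

Apply Minkowski's inequality and $\sum_ie_i(x)^2\le\kappa^2$. ∎

For Algorithm 1, take $\nu=\hat U+2\pi\hat P$. Admissible runs then satisfy $\|f_k\|\le4\kappa/\lambda$.

**Lemma 2.** *Let $\gamma\to0$. Suppose that the measures $\hat U$ and $\pi\hat P$, possibly rescaled, converge vaguely to $\nu$ and $\eta\nu$. Suppose that $f_{k_n+\lfloor t/\gamma\rfloor}(x)$ converges locally uniformly to a continuous $F(t,x)$, for $t$ in an open interval. Then, along a subsequence,*

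$$
\Phi_{k_n+\lfloor t/\gamma\rfloor}(dx)\,dt\to-\xi\,\nu(dx)\,dt
$$

*vaguely, where $\xi\in\partial W_\eta(F)$ almost everywhere.*

*Proof.* The three multipliers are bounded. Along a subsequence, the measures $v_k\hat U\,dt$, $\pi\alpha_k\hat P\,dt$ and $\pi s_k\hat P\,dt$ therefore converge to $v\nu\,dt$, $\alpha\eta\nu\,dt$ and $s\eta\nu\,dt$. Here $|v|,|s|\le1$ and $0\le\alpha\le1$.

Since $F$ is continuous, the extrapolations $\bar f_k$ also converge locally uniformly to $F$. We apply (4) on compact subsets of the following open sets.

- On $\{F\ne-1\}$, eventually $v_k=\operatorname{sgn}(1+F)$.
- On $\{F\ne1\}$, $\alpha_k$ reaches $\mathbf 1\{F<1\}$ within a bounded number of steps, which takes vanishing time.
- On $\{|1+F|>\delta\}$, eventually $s_k=\operatorname{sgn}(1+F)$.
- On $\{|1+F|<\delta\}$, eventually $s_{k+1}=-s_k$ at every sample point. Against a continuous test function, consecutive terms cancel up to its modulus of continuity at $\gamma$. Thus $s=0$ there.

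Put $\xi=v-\eta(\alpha+s)$. Away from the four kinks, $\xi=W_\eta'(F)$. At each kink only one multiplier is undetermined, and it lies between its values on the two sides. For $v$ and $\alpha$ this follows from their ranges. Near $F=-1+\delta$, $s_k=-1$ forces $s_{k+1}=1$, so $s\in[0,1]$. Similarly, $s\in[-1,0]$ near $F=-1-\delta$. ∎

### A.2. Proof of Theorem 1

Almost surely, both empirical measures converge weakly. We work on this event.

A closed ball of $H$ is weakly compact, uniformly bounded and locally equicontinuous. Since $P_X$ has full support, weak convergence, locally uniform convergence and $L^2(P_X)$ convergence coincide on it. Also, $\hat Ug^2\to\int g^2dP_X$ uniformly on the ball.

Sum (3) between indices $k$ and $l$, and take $g=f_l-f_k$. Lemma 1 gives

$$
\hat U(f_l-f_k)^2\le C_\lambda\,\gamma|l-k|.
$$

The Arzelà–Ascoli argument now yields a subsequence with a continuous limit $F$. By Lemma 2 and tightness, (3) passes to the limit. This gives (6) in the sense of distributions in $t$.

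The embedding of $H$ in $L^2(P_X)$ is compact and injective. Choose an orthonormal basis $(e_i)$ of $H$ that is orthogonal in $L^2(P_X)$, with squared $L^2$ norms $\sigma_i>0$. The coefficients of $F$ satisfy

$$
\sigma_iF_i'+2\lambda F_i=-\int\xi e_i\,dP_X.
$$

Multiply by $F_i'$, integrate in time and sum over $i\le N$. Since $|\xi|\le2$, the derivatives of the partial sums are bounded in $L^2(dt\,dP_X)$. Letting $N\to\infty$ shows that $\partial_tF$ lies in this space and that

$$
\int_0^\tau\|\partial_tF\|_{L^2}^2\,dt+\lambda\|F(\tau)\|^2-\lambda\|F(0)\|^2=-\int_0^\tau\!\!\int\xi\,\partial_tF\,dP_X\,dt.
$$

For almost every $x$, the function $F(\cdot,x)$ is absolutely continuous, and its derivative vanishes almost everywhere on each level set. Hence $\xi\,\partial_tF=\partial_tW_\eta(F)$ almost everywhere. This proves (7). ∎

### A.3. Proof of Theorem 2

Let $D$ be the largest difference between empirical and true probability over all intervals and both samples. Taking $\gamma_0\le\delta$ ensures $n_u\ge n_p$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $D/\sqrt\lambda\to0$ in probability.

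We prove that (8) eventually holds along every deterministic sequence of data sets with

$$
\gamma\to0,\qquad\lambda\to0,\qquad D/\sqrt\lambda\to0,
$$

with $C$ independent of the sequence. By contradiction, (8) then holds whenever these three quantities are below some $\gamma_0$, as required.

#### Step 1: Equicontinuity at the scale $\sqrt\lambda$

Reflect the data and all functions evenly at the endpoints, and put $y=x/\sqrt\lambda$. We then work on a circle of length $2/\sqrt\lambda$. Multiply $\hat U$, $\hat P$ and $\Phi_k$ by $\lambda^{-1/2}$, keeping their names. With $m=\hat U+(2\pi\gamma/\delta)\hat P$, Eq. (3) becomes

$$
\gamma^{-1}(f_{k+1}-f_k)\,m-2f_{k+1}''+2\lambda(f_{k+1}-b_{k+1})=\Phi_k. \tag{A.1}
$$

Here $b_k$ is the mean of $f_k$ if the intercept is unpenalised, and is zero otherwise.

The function $f_{k+1}$ is a penalised least-squares fit, in $L^2(m)$, to $f_k+\gamma\,d\Phi_k/dm$. Since $|\Phi_k|\le m/\gamma$, these targets are bounded by $\|f_k\|_\infty+1$. Clipping the fit at this bound increases neither the penalty nor the squared error. Therefore

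$$
\|f_{k+1}\|_\infty\le\|f_k\|_\infty+1. \tag{A.2}
$$

Consider an initial stretch of iterates bounded by $3$. Rewrite (A.1) as

$$
\gamma^{-1}(f_{k+1}-f_k)\,m+2(f_{k+1}-f_{k+1}'')=\Psi_k,\qquad|\Psi_k|\le\nu:=\hat U+2\pi\hat P+6\,dy.
$$

Partition the circle into arcs $I_j$ with lengths in $[1,2]$, so that $\nu(I_j)\le C$. By linearity, $f_k=\sum_jf_k^j$, where $f_k^j$ solves this recursion from zero with source $\mathbf 1_{I_j}\Psi_k$.

Lemma 1, applied in $H^1$ of the circle with regularisation parameter $1$, gives $\|f_k^j\|_{H^1}\le C$. Let $w_j$ solve $2(w_j-w_j'')=\mathbf 1_{I_j}\nu$. The maximum principle and induction on $k$ give

$$
|f_k^j(y)|\le w_j(y)\le Ce^{-\operatorname{dist}(y,I_j)}.
$$

Thus, for $|y-y'|\le1$,

$$
|f_k(y)-f_k(y')|\le C\sum_j\min\{|y-y'|^{1/2},e^{-\operatorname{dist}(y,I_j)}\}\le\omega(|y-y'|),
$$

where $\omega$ is a fixed modulus of continuity.

Next, sum (A.1) between $k$ and $l$ and test against a smooth non-negative bump of radius $\sigma$ centred at $y$. Move both derivatives onto the bump. The $m$-integral of the bump is eventually bounded below, uniformly in $y$, because $p>0$ and $D/\sqrt\lambda\to0$. Hence, for each fixed $\sigma$, eventually

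$$
|f_l(y)-f_k(y)|\le2\omega(\sigma)+C_\sigma\gamma|l-k|. \tag{A.3}
$$

#### Step 2: Local limits

Centre the rescaled picture at any indices $k_n$ in this stretch and any points $x_n\to x_*$, and use time $t=\gamma(k-k_n)$. By Step 1 and Lemma 2, a subsequence converges locally uniformly to a bounded continuous distributional solution of

$$
p\,\partial_tF=2F''-p\xi,\qquad\xi\in\partial W_\eta(F),\qquad y\in\mathbb R. \tag{A.4}
$$

Here $p=p(x_*)$ and $\eta=\eta(x_*)$ are constants.

We use the following **non-contact principle**. Let $\varphi$ be Lipschitz in $t$ and $C^2$ in $y$. Suppose that, on a small cylinder $(-\sigma,0]\times(-\sigma,\sigma)$,

$$
F\le\varphi\qquad\text{and}\qquad p(\partial_t\varphi+\xi)-2\varphi''\ge c_0>0\quad\text{a.e.}
$$

Then $F(0,0)<\varphi(0,0)$. Indeed, for small $\epsilon>0$, the function $F-\varphi+\epsilon(t-y^2)$ is a subsolution of the heat equation. It is negative on the parabolic boundary of a smaller cylinder, so the maximum principle applies. The principle also holds with all inequalities reversed and $c_0<0$.

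Suppose that $k_n$ is the first index with $\|f_k\|_\infty\ge1+r$. By (A.2), Step 1 applies up to $k_n$. By (A.3) and $f_0=0$, the times $\gamma k_n$ stay away from zero. Centring at a point of maximum gives a limit with $|F|\le1+r$ and equality at $(0,0)$.

However, $\xi=1-\eta>0$ near the level $1+r$, and $\xi\le-1$ near the level $-1-r$. This contradicts the non-contact principle with constant $\varphi$. Eventually, therefore,

$$
\sup_k\|f_k\|_\infty<1+r, \tag{A.5}
$$

and Step 1 applies at all times.

#### Step 3: The initial phase

Consider a limit (A.4) that starts from $F(0,\cdot)=0$.

If $\eta<1/2$, put $\varphi(t)=\max\{-1,-(1-2\eta)t\}$. Where $F>\varphi$, we have $\xi\ge1-2\eta$, so $F-\varphi$ is a subsolution there. The maximum principle for bounded functions gives $F\le\varphi$. In particular, $F\le-1$ at time $1/(1-2\eta)$.

If $\eta>1/2$, then $F=(2\eta-1)t$ for as long as this value is below $1$. To see this, suppose that $F(t_0,\cdot)$ is a constant in $[0,1)$. Duhamel's formula and $|\xi|\le2$ keep $F$ in $(-1+\delta,1)$ for a short further time. There $\xi=1-2\eta$, and the claim follows by continuation.

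#### Step 4: Expansion of the negative region

Cover $E\cap\{\eta<\eta_\delta\}$ by finitely many compact intervals $J\subset\{\eta<\eta_\delta\}$, each containing a point $x_0$ with $\eta(x_0)<1/2$. Fix one of them, and put $W=W_{\max_J\eta}$.

Since $W(-1)<W(1)$, there is $a_0\in(-1,-1+\min(r,\delta))$ with $W(z)>W(a_0)$ for all $z>a_0$. Approximating $W'$ from below gives a Lipschitz function $\chi$ on $[a_0,2]$ and a constant $c_0>0$ such that

$$
\chi\le\min\partial W-3c_0,\qquad\chi(a_0)>0,\qquad\int_{a_0}^z\chi>0\quad(a_0<z\le2).
$$

All slopes of $W_\eta$ are non-increasing in $\eta$. The first inequality therefore holds for $W_{\eta(x)}$ at every $x\in J$.

Let $\psi$ solve $2\psi''=\chi(\psi)$ with $\psi(0)=a_0$ and $\psi'(0)=0$. Then $\psi'^2=\int_{a_0}^\psi\chi$. So $\psi$ is even and rises to the value $2$ at two finite points $\pm L$.

Take any targets $z_n\in J$ and put $t_1=1/(1-2\eta(x_0))$. From time $t_1$, move a centre $\zeta_n(t)$ from $x_0$ to $z_n$ at speed $c_1\sqrt\lambda$, and then keep it there. Choose $c_1>0$ with $c_1\sqrt{\max p}\,\max|\psi'|\le c_0$. In the original coordinate, define

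$$
\varphi_n(t,x)=\psi\Big((x-\zeta_n(t))\sqrt{p(\zeta_n(t))/\lambda}\Big)
$$

wherever the argument lies in $[-L,L]$.

By Step 3, the iterate at time $t_1$ is eventually below $\varphi_n$ by a fixed margin. Suppose that, along a subsequence, a later iterate reaches $\varphi_n$, and centre at the first such contact. By (A.3), its time stays away from $t_1$. By (A.5), its position stays away from the ends of the barrier.

In the limit, $F$ touches

$$
\varphi(t,y)=\psi\big(\sqrt p\,(y-\zeta(t))\big),\qquad|\zeta'|\le c_1,
$$

from below. Near the contact, continuity gives $\xi\ge\chi(\varphi)+2c_0$. Hence

$$
p(\partial_t\varphi+\xi)-2\varphi''=p\big(\partial_t\varphi+\xi-\chi(\varphi)\big)\ge pc_0,
$$

which contradicts the non-contact principle.

Thus $f_k(z_n)<a_0<-1+r$ whenever $\gamma k\ge t_1+1/(c_1\sqrt\lambda)$. The targets were arbitrary, so this holds uniformly on $J$.

#### Step 5: Persistence of the positive region

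Let $z_n\to x_*$ with $\eta(x_*)>\eta_\delta$, and put $W=W_{\eta(x_*)}$. Now $W(1)<W(-1)$. Choose $a_0\in(1-r,1)$ with $W(z)>W(a_0)$ for all $z<a_0$. Choose a Lipschitz $\chi$ on $[-2,a_0]$ and $c_0>0$ such that

$$
\chi\ge\max\partial W+3c_0,\qquad\chi(a_0)<0,\qquad\int_{a_0}^z\chi>0\quad(-2\le z<a_0).
$$

The differential equation of Step 4 now gives an even function $\psi$ that falls from $a_0$ to $-2$. Use it as a stationary barrier centred at $z_n$.

By Step 3, the iterates exceed this barrier by a fixed margin at some time before $1/(2\eta_\delta-1)$. A later first contact is excluded as in Step 4, with the inequalities reversed. Hence $f_k(z_n)>1-r$ from then on. Compactness makes this uniform on $E\cap\{\eta>\eta_\delta\}$.

Steps 4 and 5, together with (A.5), prove (8). Taking $P_X(E)$ arbitrarily close to one proves (9). ∎

### A.4. Proof of Theorem 3

Define

$$
b(f)=\int_{\{\eta>1/2,\ f<0\}}(2\eta-1)\,dP_X.
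$$

This is at most the excess risk of $f$. By Fatou's lemma, it is lower semicontinuous under pointwise convergence. The next lemma shows that the flow (6) cannot slow down while $b$ is small.

**Lemma 3.** *There are $\varepsilon,\lambda_0,c_0>0$ with the following property. Let $\lambda\le\lambda_0$, $\|F\|\le4\kappa/\lambda$ and $b(F)\le\varepsilon$. Suppose that $\xi\in\partial W_\eta(F)$ and*

$$
\int(\rho+\xi)g\,dP_X+2\lambda\langle F,g\rangle=0\qquad\text{for all }g\in H. \tag{A.6}
$$

*Then $\|\rho\|_{L^2(P_X)}\ge c_0\lambda$.*

*Proof.* By (10), there is a unit vector $e$ with $\int_{\{\eta>1/2\}}\partial_eq_+\ne0$. Put

$$
N(f)=\int\big[W_1(f)\,\partial_eq_++W_0(f)\,\partial_eq_-\big]\,dx.
$$

*Step 1: $N(F)$ is small if $\rho$ is small.* Translations are unitary on $H$. Hence

$$
g_t=\frac{F(\cdot+te)-F(\cdot-te)}{2t}
$$

belongs to $H$ and is orthogonal to $F$. Since $K_0\in C^2$, we have $F\in C^1$ and $\|\nabla F\|_\infty\le C\|F\|$. Use $g_t$ in (A.6) and let $t\to0$ to obtain $\int(\rho+\xi)\partial_eF\,dP_X=0$.

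The derivative $\partial_eF$ vanishes almost everywhere on each level set of $F$. Since $W_\eta=\eta W_1+(1-\eta)W_0$,

$$
p\,\xi\,\partial_eF=q_+\,\partial_eW_1(F)+q_-\,\partial_eW_0(F)\quad\text{a.e.}
$$

Integration by parts is valid because $q_\pm\in W^{1,1}(\mathbb R^d)$. It gives

$$
|N(F)|=\Big|\int\rho\,\partial_eF\,dP_X\Big|\le C\|\rho\|_{L^2}/\lambda. \tag{A.7}
$$

*Step 2: $N(f^*)\ne0$.* Let $A=\{q_+>q_-\}$. Both $\partial_eq_+$ and $\partial_e(q_+-q_-)_+$ integrate to zero. Therefore

$$
N(f^*)=\int_A(\delta\,\partial_eq_++2\partial_eq_-)+\int_{A^c}2\partial_eq_+=\delta\int_A\partial_eq_+\ne0.
$$

*Step 3: $N(F)$ is close to $N(f^*)$.* Put

$$
w=\min\{|2\eta-1|,1-\eta\},\qquad B=\{\eta>1/2,\ |1+F|\le\delta\},\qquad Z=\xi(F-f^*)+9\cdot\mathbf 1_B.
$$

We have $w>0$ almost surely. The table of slopes gives $Z\ge w|F-f^*|$.

For $g_0\in H$, use $g=F-g_0$ in (A.6). Since $2\langle F,F-g_0\rangle\ge-\|g_0\|^2/2$,

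$$
\int Z\,dP_X\le\frac\lambda2\|g_0\|^2+2\|g_0-f^*\|_{L^1}+\|\rho\|_{L^2}\|F-g_0\|_\infty+9P_X(B). \tag{A.8}
$$

On $B$ we have $F<0$. Thus $P_X(B)\le P_X(w<\sqrt\varepsilon)+\sqrt\varepsilon$, which tends to zero with $\varepsilon$.

Let $\Lambda$ be a Lipschitz constant for $\log q_\pm$. Then $|N(F)-N(f^*)|\le\Lambda\int G\,dP_X$, where

$$
G=\eta|W_1(F)-W_1(f^*)|+(1-\eta)|W_0(F)-W_0(f^*)|.
$$

If $|F|\le2$, then $G\le2|F-f^*|\le6$. If $F<-2$, then $\xi=-1$ and $G\le2Z$. If $F>2$, then $\xi=1-\eta$ and $W_1(F)=\delta$, which again gives $G\le2Z$. So for every $a\in(0,1)$,

$$
|N(F)-N(f^*)|\le\frac{2\Lambda}{a}\int Z\,dP_X+6\Lambda P_X(w<a).
$$

First choose $a$ so that the last term is at most $|N(f^*)|/4$. Then choose $g_0$ close to $f^*$ in $L^1$, and finally take $\varepsilon,\lambda_0,c_0$ small. By (A.8), the first term is also at most $|N(f^*)|/4$ whenever $\|\rho\|_{L^2}<c_0\lambda$. In that case $|N(F)|\ge|N(f^*)|/2$, which contradicts (A.7) for small $c_0$. ∎

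**Proof of (a).** Let $F$ be any limit in Theorem 1. By (7), $\int_0^\tau\|\partial_tF\|_{L^2}^2dt\le C/\lambda$, whatever the value of $\tau$. Lemma 3 with $\rho=\partial_tF$ then gives

$$
\big|\{t\le\tau:b(F(t))\le\varepsilon\}\big|\le C\lambda^{-3}.
$$

Consider any sequence of windows of $\lfloor\tau/\gamma\rfloor$ consecutive iterates from admissible runs. Apply Theorem 1, lower semicontinuity of $b$ and the reverse Fatou lemma. The fraction of iterates in the window with excess risk at most $\varepsilon$ has upper limit at most $C\lambda^{-3}/\tau$. Divide $\{0,\dots,T_n-1\}$ into such windows, and then let $\tau\to\infty$.

**Proof of (b).** Suppose that convergent runs exist for infinitely many sample sizes. The limit of such a run is a fixed point under suitable tie-breaking. By (3), it has norm at most $3\kappa/(2\lambda)$, so it defines a constant admissible run. By (4), it satisfies $s(1+f)\ge\delta$ at every positive sample point.

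Apply Theorem 1 to these constant runs. Their limit $F$ satisfies (A.6) with $\rho=0$. Since $q_+>0$, the positive samples become dense, so $|1+F|\ge\delta$ everywhere. In the proof of Lemma 2 we then have $s=v=\operatorname{sgn}(1+F)$, and hence $\xi\in\partial V_\eta(F)$.

Thus $F$ minimises the convex functional $\lambda\|f\|^2+\int V_\eta(f)\,dP_X$. By (2) and density of $H$, we have $b(F)\le\varepsilon$ after decreasing $\lambda_0$. This contradicts Lemma 3. ∎

### A.5. Proof of Theorem 4

For $u=(v,\alpha)$ with $|v|\le1$ and $0\le\alpha\le1$, define

$$
\mathcal L(f,u)=\lambda\|f\|^2-\pi\hat P[1+f]+\hat U[v(1+f)]+\pi\hat P[\alpha(1-f)].
$$

The function $\hat J(f)=\max_u\mathcal L(f,u)$ is convex. Put $|u|^2=\gamma\hat Uv^2+\delta\pi\hat P\alpha^2$ and

$$
Q(g,u)=M(g,g)+|u|^2-2\big(\hat U[vg]-\pi\hat P[\alpha g]\big).
$$

Cauchy–Schwarz gives $0\le Q(g,u)\le2M(g,g)+2|u|^2$.

In Algorithm 2, $f_{k+1}$ minimises $\mathcal L(f,u_k)+\frac12M(f-f_k,f-f_k)$, and $u_{k+1}$ maximises $\mathcal L(\bar f_{k+1},u)-\frac12|u-u_k|^2$. Adding their optimality inequalities gives, for all $g\in H$ and all feasible $u$,

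$$
\mathcal L(f_{k+1},u)-\mathcal L(g,u_{k+1})\le\tfrac12Q(g-f_k,u-u_k)-\tfrac12Q(g-f_{k+1},u-u_{k+1}).
$$

Sum over $k$, use convexity and maximise over $u$. For each fixed $g\in H$,

$$
\hat J(\tilde f)\le\hat J(g)+\frac{\|g\|_\infty^2(1/\gamma+2/\delta)+5}{T}=\hat J(g)+o(1). \tag{A.9}
$$

The expectation of $\hat J(f)$ is $\lambda\|f\|^2+L(f)$, where

$$
L(f)=\int\big[V_\eta(f)+2\eta(-1-f)_+\big]\,dP_X\ge0.
$$

By symmetrisation and contraction, the expected maximal deviation of $\hat J$ from its expectation on $\{\lambda\|f\|^2\le4\}$ is at most $C/\sqrt{\lambda\min(n_p,n_u)}$, which tends to zero.

On the boundary of this ball, $\hat J\ge4-o_P(1)$. Also $\hat J(0)=1$, and $\hat J(\tilde f)\le1+o(1)$ by (A.9). Convexity therefore places $\tilde f$ inside the ball with probability tending to one.

It follows from (A.9) that $L(\tilde f)\le L(g)+o_P(1)$ for every $g\in H$. Let $g$ approach $f^*$ in $L^1(P_X)$. Since $L(f)\ge\int V_\eta(f)\,dP_X$, with equality at $f^*$, inequality (2) completes the proof. ∎
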